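# THE HELD–KARP BOUND AND LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the theorem of Held and Karp that, for arbitrary real weights on a complete graph with at least three vertices, the best lower bound obtainable from minimum 1-trees equals the value of the subtour linear program. We minimize a sum of squares over mixtures of 1-trees, and observe that (i) every 1-tree used by the minimizing mixture is a minimum 1-tree for weights read off from the residual, (ii) when the residual is measured on the edges, one exchange shows that every feasible solution of the program is an average of 1-trees, and (iii) when it is measured on the vertices, a multiple of it is an exactly optimal vector of vertex penalties. The proof uses neither linear-programming duality nor the greedy algorithm.

HELD AND KARP [7] bound the weight $C^*$ of an optimum traveling-salesman tour from below by a function $w(\pi)$ of vertex penalties $\pi$. Their main result, Theorem 2 of reference 7, identifies $\max_\pi w(\pi)$ with the value of the linear program of Dantzig, Fulkerson, and Johnson [2]. It follows that the bound reaches $C^*$ exactly when that program has an integer optimum.

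The usual proof rests on two theorems. One is Edmonds' description of the convex hull of the bases of a matroid [3], obtained by running the greedy algorithm and building a dual solution on the resulting chain of spans. The other is the duality theorem of linear programming, which later accounts apply in the form given by Geoffrion [5] (*see* references 10 and 11). The shortest variant known to us replaces the dual solution by a summation over all weight thresholds, but still needs duality or a separation theorem to produce $\pi$.

Here one elementary lemma, applied twice, does the work of both theorems. We need only the compactness of a simplex and the fact that exchanging two edges cannot improve a minimum 1-tree. Section 1 contains the lemma, and sections 2 and 3 contain its two applications. The devices involved have precedents, which we identify after each proof; what we offer is their combination into a proof that assumes no polyhedral theory.

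## 1. MIXTURES OF 1-TREES AND A LEAST-SQUARES LEMMA

LET $E$ BE the edge set of the complete graph on $\{1,\dots,n\}$, $n\ge 3$, and let $c=(c_e)$ be any real edge weights. We write $\delta(i)$ for the set of edges at vertex $i$, $E[S]$ for the set of edges with both ends in $S$, and $x(D)$ for $\sum_{e\in D}x_e$. The *degree excess* of a vector $x\in\mathbb R^E$ is the $n$-vector $g(x)$ with components $x(\delta(i))-2$.

A *1-tree* is the union of a spanning tree of $\{2,\dots,n\}$ and two edges at vertex 1. Let the 1-trees be $T^1,\dots,T^q$, with incidence vectors $x^k$, weights $c_k=c\cdot x^k$, and degree excesses $g_k=g(x^k)$. The tours are the 1-trees with $g_k=0$. For $\pi\in\mathbb R^n$, put

$$w(\pi)=\min_k\,(c_k+\pi\cdot g_k).$$

This is the weight of a minimum 1-tree for the weights $c_{ij}+\pi_i+\pi_j$, less $2\sum_i\pi_i$. Taking $T^k$ to be an optimum tour shows that $w(\pi)\le C^*$.

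A *mixture* is a vector $\lambda=(\lambda_1,\dots,\lambda_q)\ge0$ with $\sum_k\lambda_k=1$. It *uses* $T^k$ if $\lambda_k>0$, and its *average* is $x^\lambda=\sum_k\lambda_kx^k$. Since $g$ is affine, $g(x^\lambda)=\sum_k\lambda_kg_k$, and therefore

$$w(\pi)\le\sum_k\lambda_k(c_k+\pi\cdot g_k)=c\cdot x^\lambda+\pi\cdot g(x^\lambda),\tag{1}$$

with equality if every 1-tree used by $\lambda$ attains the minimum defining $w(\pi)$.

**LEMMA 1.** *Let $a_1,\dots,a_q$ be vectors in a Euclidean space, and let $b_1,\dots,b_q$ be real numbers. There is a mixture $\lambda$ such that, with $p=\sum_k\lambda_ka_k$, every index $k$ with $\lambda_k>0$ minimizes $b_k+p\cdot a_k$.*

*Proof.* Choose a mixture that minimizes $\sum_k\lambda_kb_k+\frac12\|\sum_k\lambda_ka_k\|^2$. The partial derivative of this function with respect to $\lambda_k$ is $b_k+p\cdot a_k$. If $\lambda_k>0$ and another index $l$ had a smaller partial derivative, moving a little weight from $k$ to $l$ would decrease the function. ∎

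## 2. THE BOUND AND THE LINEAR PROGRAM

THE SUBTOUR program is

$$\min\ c\cdot x\quad\text{subject to}\quad
\begin{array}{ll}
\text{(i)} & g(x)=0,\\
\text{(ii)} & x(E[S])\le|S|-1\quad(\emptyset\ne S\subseteq\{2,\dots,n\}),\\
\text{(iii)} & 0\le x_e\le1\quad(e\in E).
\end{array}\tag{2}$$

The constraints (i) imply

$$x(\delta(1))=2,\qquad x(E)=n.\tag{3}$$

Program (4) of reference 7 is the same program: it writes (3) in place of the degree equations at vertices 1 and $n$, and omits the set $S=\{2,\dots,n\}$, whose constraint follows from (3).

**THEOREM 1.** *A vector $x$ is the average of a mixture of 1-trees if and only if it satisfies* (ii), (iii), *and* (3).

Each 1-tree has $n$ edges, two of them at vertex 1, and no cycle avoiding vertex 1. It therefore satisfies these linear conditions, and so does each average. The converse is proved from Lemma 1 in section 3. We now come to the main theorem.

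**THEOREM 2.** *For $n\ge3$ and any real weights $c$, the function $w$ attains its maximum, program* (2) *has an optimal solution, and $\max_\pi w(\pi)$ equals the optimal value $z$ of* (2).

*Proof.* By Theorem 1, any feasible $x$ is an average of 1-trees. Since $g(x)=0$, (1) gives $w(\pi)\le c\cdot x$ for every $\pi$. It remains to find one $\pi$ and one feasible $x$ for which equality holds.

For $\epsilon>0$, apply Lemma 1 with $a_k=g_k$ and $b_k=\epsilon c_k$. We obtain a mixture $\lambda^\epsilon$, with $p^\epsilon=g(x^{\lambda^\epsilon})$, such that every 1-tree it uses attains the minimum defining $w(p^\epsilon/\epsilon)$. Equality in (1) gives

$$c\cdot x^{\lambda^\epsilon}+\|p^\epsilon\|^2/\epsilon=w(p^\epsilon/\epsilon)\le C^*.$$

The first term is at least $\min_kc_k$, so $p^\epsilon\to0$ as $\epsilon\to0$.

Take a sequence $\epsilon\to0$ along which $\lambda^\epsilon$ converges to a mixture $\lambda$. Then $g(x^\lambda)=0$, so $x^\lambda$ is feasible. There are only finitely many 1-trees, so we may fix an $\epsilon$ in the sequence for which *every 1-tree used by $\lambda$ is also used by $\lambda^\epsilon$*. Put $\pi=p^\epsilon/\epsilon$. All the 1-trees used by $\lambda$ attain the minimum defining $w(\pi)$, and equality in (1) gives $w(\pi)=c\cdot x^\lambda$. ∎

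**COROLLARY 1.** *The gap $C^*-w(\pi)$ vanishes for some $\pi$ if and only if program* (2) *has an optimal solution in integers.*

*Proof.* A 0–1 vector that is an average of 1-trees coincides with each 1-tree used. Hence, by Theorem 1, the integer feasible solutions are the tours. One of them is optimal exactly when $C^*=z$, and $z=\max_\pi w(\pi)$. ∎

For the next statement, write the degree equations at vertices $2,\dots,n-1$ as $Ax=b$. Write (ii), (3), and the bounds $x_e\le1$ as $A'x\le b'$.

**COROLLARY 2.** *If $u'\ge0$, $uA+u'A'\ge-c$, and $-ub-u'b'=z$, then $\pi=(0,u,0)$ maximizes $w$.*

*Proof.* For every $k$, we have $c_k+u(Ax^k-b)\ge-u'A'x^k-ub\ge-u'b'-ub=z$. ∎

By the duality theorem, the pairs $(u,u')$ in Corollary 2 are the optimal solutions of the dual program, which is how reference 7 describes them. The duality theorem is needed only for this rewording.

The function minimized in the proof of Theorem 2 is a classical quadratic penalty. Bertsekas [1] showed that, for linear programs, a single such minimization can yield an exact multiplier. Korman, McCann, and Seis [9] use the same penalty to approach duality through a limit of optimal values. In the proof above only the mixture passes to the limit, while $\pi$ is taken at a positive $\epsilon$. For this reason we need no bound on $\pi$ and no separate argument that the maximum is attained. A similar comparison between the support of a limit and that of a nearby term occurs in Kager's proof [8] that finitely generated cones are closed.

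## 3. MINIMUM 1-TREES AND DEFICIENT EDGES

WE NOW supply the remaining half of Theorem 1.

*Proof of Theorem 1.* Let $x$ satisfy (ii), (iii), and (3). Apply Lemma 1 with $a_k=x^k-x$ and $b_k=0$, and let $y$ be the average of the resulting mixture. Then $p=y-x$, and every 1-tree $T$ used by the mixture is a minimum 1-tree for the edge weights $p_e=y_e-x_e$.

Call an edge *deficient* if $y_e<x_e$, that is, if its weight is negative. Since $y(E)=n=x(E)$, we have $y=x$ unless some edge is deficient. Suppose that one is. We exhibit a nonempty set $D$ of deficient edges such that

$$|T\cap D|\ge x(D)\quad\text{for every 1-tree $T$ used.}\tag{4}$$

Averaging (4) then gives $y(D)\ge x(D)$, which is impossible for such a set.

If there are deficient edges at vertex 1, let $D$ consist of all of them. A minimum 1-tree takes two lightest edges at vertex 1, so $|T\cap D|=\min(2,|D|)$. This is at least $x(D)$, by (3) and (iii).

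Otherwise, let $(S,D)$ be a connected component, with $D\neq\emptyset$, of the graph of deficient edges; thus $1\notin S$. For each $\{i,j\}\in D$, consider the path of $T$ from $i$ to $j$ that avoids vertex 1. All its edges are deficient, for otherwise replacing a nondeficient one by $\{i,j\}$ would give a lighter 1-tree. The path therefore lies in $D$. Hence $T\cap D$ connects $S$, and

$$|T\cap D|\ge|S|-1\ge x(E[S])\ge x(D).\qquad∎$$

Theorem 1 is a case of Edmonds' theorem [3]. In our proof, $y$ is the average of 1-trees nearest to $x$, and Lemma 1 reduces to the optimality condition for a nearest point used by Wolfe [12]. The closest earlier idea is Fujishige's theorem [4] on the minimum-norm point of a base polyhedron, whose lower level sets are tight; reference 6 applies it to packings of spanning trees. Those papers study a polyhedron whose description is already known. Here the tightness of a single set of negative coordinates establishes the description.

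## 4. OTHER APPLICATIONS

THE ARGUMENT of section 3 proves Edmonds' theorem for the bases of any finite matroid, with no distinction of cases. Let $r$ be the rank function, and let $x\ge0$ satisfy $x(E)=r(E)$ and $x(F)\le r(F)$ for all $F\subseteq E$. Apply Lemma 1 to the bases, and take $D$ to be the set of all deficient elements. Each base $B$ used has $|B\cap D|=r(D)$. Otherwise some $e\in D\setminus B$ would extend $B\cap D$ to a larger independent set, the circuit in $B\cup\{e\}$ would contain an element outside $D$, and exchanging this element for $e$ would give a lighter base. Thus $y(D)=r(D)\ge x(D)$, so $D$ is empty and $y=x$.

The construction of $\pi$ in section 2 applies to any finite family of pairs $(c_k,g_k)$ in which some $g_k$ is zero. It shows that $\min_k(c_k+\pi\cdot g_k)$ attains its maximum over $\pi$, and that this maximum is the least cost of a mixture with $\sum_k\lambda_kg_k=0$. In particular, it covers the relaxation by 1-arborescences that reference 7 proposes for the nonsymmetric problem.
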